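# On the exact life span of path-dependent forward-backward SDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Ren and Touzi solve path-dependent forward-backward SDEs for as long as a dominating ODE stays bounded. We ask for the exact horizon up to which all equations with given Lipschitz constants, and possibly random coefficients, are wellposed. For their path norm, and when both components have dimension at least two, this horizon is the value of a deterministic minimal time problem. Without memory it is an explicit integral. For a scalar forward component, we treat equations coupled only through the terminal condition and a $\lambda$-Lipschitz volatility $\sigma_t(Y_t)$. Without memory these are wellposed on every horizon. For terminal conditions that are 1-Lipschitz in $L^2(\mu)$, they are all wellposed if and only if the Liouville equation $v''=\lambda^2e^v\mu$ with zero terminal data does not explode. For terminal conditions that are $K$-Lipschitz in the uniform norm, they are all wellposed if and only if $\lambda^2K^2T<2/3$.

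## 1 Introduction

The first order conditions of stochastic control problems with memory lead to path-dependent forward-backward SDEs (FBSDEs)
$$
\begin{cases}
dX_t=b_t(X,Y_t,Z_t)\,dt+\sigma_t(X,Y_t,Z_t)\,dW_t,\\
dY_t=-f_t(X,Y_t,Z_t)\,dt+Z_t\,dW_t,\qquad Y_T=g(X),
\end{cases}\tag{1}
$$
where $X$ takes values in $\mathbb R^d$ and $Y$ in $\mathbb R^n$. The coefficients may be random, and at time $t$ they depend on the path of $X$ up to $t$.

Lipschitz continuity does not make such a system solvable. Without memory, wellposedness is known for short horizons or weak coupling [1, 2, 15]. Arbitrary horizons have been reached under non-degeneracy in the Markovian setting [13, 4], under monotonicity [9] (see [10] for a path-dependent version), and for $d=1$ under the structure conditions of Zhang [16, 17]. Ma, Wu, Zhang and Zhang [14] bound the Lipschitz constant of a one-dimensional decoupling field by dominating ODEs. Some of their conditions are also necessary for linear equations with constant coefficients. Fromm and Imkeller [7] study the maximal interval of the decoupling field in any dimension.

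Hu, Ren and Touzi [8] carry this method over to (1), using the path norm $(|x_t|^2+\int_0^t|x_s|^2ds)^{1/2}$. The explosion time of their dominating ODE is a horizon that depends only on the Lipschitz constants and the dimensions. Our objective is to find the best such horizon, which we call the *life span*. To our knowledge it has not been computed for general constants, even without memory.

For $d,n\ge2$ and arbitrary Lipschitz constants, Theorem 4.4 identifies the life span with a deterministic minimal time. Theorems 4.5 and 4.6 compute it when there is no memory, and when the forward equation does not involve $Z$.

For $d=1$ we study the volatility coupling $dX_t=\sigma_t(Y_t)dW_t$, $Y_t=\mathbb E_t[g(X)]$. Zhang [17] proved that it is wellposed for every $T$ when $g=g(X_T)$. We show that an arbitrarily weak integral memory makes the life span finite. Theorems 4.10 and 4.12 give necessary and sufficient conditions for two families of path norms. When $\sigma$ and $g$ are 1-Lipschitz, the life spans of this coupling are as follows.

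| Norm for $g$ | $d=1$ | $d\ge2$ |
|---|---|---|
| $\lvert x_T\rvert$ | $\infty$, by [17] | $1$ |
| $(\lvert x_T\rvert^2+\int_0^T\lvert x_t\rvert^2dt)^{1/2}$ | $\pi/2$ | $\sqrt3-1$ |
| $\sup_{t\le T}\lvert x_t\rvert$ | $2/3$ | not determined here |

A dominating ODE follows one Lipschitz constant for a fixed norm. The scalar results come from letting the norm itself evolve. For general couplings with $d=1$ or $n=1$, we only obtain a lower bound on the life span.

Several tools are borrowed. The patching of local solutions follows [4, 16, 14]. Rotating martingales with deterministic modulus were used for horizon problems in portfolio theory by Fernholz, Karatzas and Ruf [6] and by Larsson and Ruf [12]. To start them from the origin in the given filtration, we adapt a coupling of Émery and Schachermayer [5]. The conservation law behind the constant $2/3$ was suggested by the linearization of Bluman and Kumei [3].

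Section 2 fixes the assumptions, and Section 3 reduces wellposedness to an estimate on the decoupling field. Section 4 contains the main results. Section 5 shows that uniqueness is also lost beyond the scalar life spans. The auxiliary statements are proved in Section 6.

## 2 Notations and General Assumptions

Let $W$ be a Brownian motion of any finite dimension, with first component $W^1$ and augmented filtration $(\mathcal F_t)$. We write $\mathbb E_t$ for the conditional expectation and $|\cdot|$ for the Euclidean norm of vectors and matrices. For a continuous path $x$ and $\varepsilon\ge0$, set
$$
\|x\|_{\varepsilon,t}^2:=|x_t|^2+\varepsilon\int_0^t|x_s|^2ds,\qquad \|x\|_{\infty,t}:=\sup_{s\le t}|x_s|.
$$
The norm of [8] corresponds to $\varepsilon=1$, and the classical setting to $\varepsilon=0$.

For fixed arguments, $b,\sigma,f$ are always progressively measurable and $g$ is $\mathcal F_T$-measurable. Their values at the origin always satisfy
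$$
\mathbb E\Big[\Big(\int_0^T(|b^0_t|+|f^0_t|)dt\Big)^2+\int_0^T|\sigma^0_t|^2dt+|g^0|^2\Big]<\infty .
$$
We consider two classes of equations.

**Assumption 1.** *For $\xi=b,\sigma,f$, given constants $\xi_x,\xi_y,\xi_z\ge0$, $K>0$ and $\varepsilon\geq0$ satisfy*
$$
|\xi_t(x,y,z)-\xi_t(x',y',z')|\le \xi_x\|x-x'\|_{\varepsilon,t}+\xi_y|y-y'|+\xi_z|z-z'|,
$$
$$
|g(x)-g(x')|\le K\|x-x'\|_{\varepsilon,T}.
$$

**Assumption 2.** *We have $d=1$, and $n$ is arbitrary. The coefficients $b,f$ do not depend on $(x,y,z)$, and $\sigma=\sigma_t(y)$. For a given $\lambda>0$ and a given continuous seminorm $N$ on $C([0,T],\mathbb R)$,*
$$
|\sigma_t(y)-\sigma_t(y')|\le\lambda|y-y'|,\qquad |g(x)-g(x')|\le N(x-x').
$$

## 3 The decoupling field

An *initial path* at time $t$ is a continuous adapted process $\eta$ on $[0,t]$ with $\mathbb E\|\eta\|_{\infty,t}^2<\infty$. A *solution on $[t,T]$* from $\eta$ is an adapted triple that satisfies (1) on $[t,T]$, with $X=\eta$ on $[0,t]$ and
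$$
\mathbb E\Big[\|X\|^2_{\infty,T}+\sup_{t\le s\le T}|Y_s|^2+\int_t^T|Z_s|^2ds\Big]<\infty .
$$

**Definition 3.1.** The FBSDE is *wellposed* if it has exactly one solution from every time $t\in[0,T]$ and every initial path.

The decoupling field is then the map $\eta\mapsto Y_t$. We write $(\Delta X,\Delta Y,\Delta Z)$ for the difference of two solutions, so that a bound on $\Delta Y_t$ in terms of $\Delta X$ is a Lipschitz bound on this field. It is enough to know such a bound a priori.

**Proposition 3.2.** *The FBSDE is wellposed if there are constants $a,c\ge0$ such that one of the following holds for all $t$ and all pairs of solutions on $[t,T]$.*

*(i) Assumption 1 holds, $a\sigma_z^2<1$, and $\mathbb E|\Delta Y_t|^2\le \mathbb E\big[a|\Delta X_t|^2+c\int_0^t|\Delta X_s|^2ds\big]$.*

*(ii) Assumption 2 holds and $\mathbb E|\Delta Y_t|^2\le c\,\mathbb E\|\Delta X\|_{\infty,t}^2$.*

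The proof is in Section 6.

## 4 Main Results

### 4.1 Multidimensional equations

#### 4.1.1 Profiles and the life span

Fix the constants of Assumption 1.

**Definition 4.1.** A *profile* on $[t_0,t_1]$ consists of nonnegative absolutely continuous functions $R,M,P$ and a nonnegative function $\zeta\in L^2$ such that, almost everywhere,
$$
M'=R,\qquad R'\le2\sqrt R\,\bar b+\bar\sigma^2,\qquad P'\ge\zeta^2-2\sqrt P\,\bar f,\tag{2}
$$
where
$$
\bar\xi:=\xi_x\sqrt{R+\varepsilon M}+\xi_y\sqrt P+\xi_z\zeta,\qquad \xi=b,\sigma,f .
$$
It is *closed* if $P(t_1)\le K^2(R+\varepsilon M)(t_1)$. It is *resonant* if it is closed, $R(t_0)=M(t_0)=0$ and $P\not\equiv0$. We denote by $T^*\in[0,\infty]$ the infimum of the lengths of resonant profiles.

These notions are invariant under time shifts and under multiplication of $(R,M,P,\zeta^2)$ by a positive constant. The next two lemmas are proved in Section 6.

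**Lemma 4.2.** *If $T<T^*$, there are $a,c\ge0$ with $a\sigma_z^2<1$ such that every closed profile of length at most $T$ satisfies $P(t_0)\le aR(t_0)+cM(t_0)$.*

**Lemma 4.3.** *Let $Q\ge0$ be absolutely continuous on $[0,T]$. Let $\nu,\varphi\in L^2(0,T)$ be nonnegative, with $|Q'-\nu^2|\le2\sqrt Q\,\varphi$ a.e. Then there is a complex adapted process*
$$
\Xi_t=\sqrt{Q(0)}+\int_0^t\gamma_s\,ds+\int_0^t\beta_s\,dW^1_s
$$
*such that $|\Xi|^2=Q$, $|\beta|=\nu$ and $|\gamma|\le\varphi$.*

**Theorem 4.4.** *(i) If $T<T^*$, every FBSDE satisfying Assumption 1 is wellposed, in any dimension. With $a,c$ as in Lemma 4.2, any two solutions on $[t,T]$ satisfy*
$$
|\Delta Y_t|^2\le a|\Delta X_t|^2+c\int_0^t|\Delta X_s|^2ds\quad\text{a.s.}
$$
*(ii) If $T>T^*$ and $d,n\ge2$, some FBSDE with random coefficients satisfying Assumption 1 has two solutions on $[0,T]$ from $X_0=0$.*

**Proof.** (i) Take two solutions on $[t,T]$ and $B\in\mathcal F_t$. Set
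$$
R(s)=\mathbb E[1_B|\Delta X_s|^2],\quad M(s)=\int_0^sR,\quad P(s)=\mathbb E[1_B|\Delta Y_s|^2],\quad \zeta(s)^2=\mathbb E[1_B|\Delta Z_s|^2].
$$
Minkowski's inequality gives $\|1_B\Delta\xi_s\|_{L^2}\le\bar\xi(s)$ for $\xi=b,\sigma,f$. By Itô's formula and the Cauchy–Schwarz inequality, these functions form a closed profile on $[t,T]$. Since $B$ is arbitrary, Lemma 4.2 gives the estimate. Proposition 3.2 then gives wellposedness.

(ii) Take a resonant profile on $[0,T']$ with $T'<T$. Extend it to $[0,T]$ with $R,P$ constant and $\zeta=0$. Replace $R$ by $\int_0^\cdot(R')^+$, $M$ by the integral of the new $R$, and $\zeta^2$ by $\max(\zeta^2,P')$. These changes can only increase $R$, $M$ and the $\bar\xi$. The result is a resonant profile with
$$
R'\ge0,\qquad 0\le\zeta^2-P'\le2\sqrt P\,\bar f .
$$
Lemma 4.3 with $(Q,\nu^2,\varphi)=(R,\min(R',\bar\sigma^2),\bar b)$ gives a process $X$ with coefficients $\gamma^X,\beta^X$. With $(Q,\nu,\varphi)=(P,\zeta,\bar f)$ it gives a process $Y$ with coefficients $\gamma^Y,Z$. Identify $\mathbb C$ with the first two coordinates, and regard $\beta^X,Z$ as matrices supported on their first column.

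With the convention that a quotient with zero denominator is zero, put
$$
\ell^\xi_t(x,y,z)=\frac{\xi_x\|x\|_{\varepsilon,t}+\xi_y|y|+\xi_z|z|}{\bar\xi(t)},
$$
and define
$$
b=\gamma^X\ell^b,\qquad\sigma=\beta^X\ell^\sigma,\qquad f=-\gamma^Y\ell^f,\qquad g(x)=\frac{\|x\|_{\varepsilon,T}}{\sqrt{(R+\varepsilon M)(T)}}\,Y_T .
$$
Assumption 1 holds because $|\gamma^X|\le\bar b$, $|\beta^X|\le\bar\sigma$, $|\gamma^Y|\le\bar f$ and the profile is closed. Along $(X,Y,Z)$ we have $\ell^\xi=1$ wherever $\bar\xi>0$, and $g(X)=Y_T$. So $(X,Y,Z)$ is a nonzero solution. The zero process is another one. ∎

We make no claim at $T=T^*$. If $K\sigma_z\ge1$, the profile $\zeta=1$, $P=t$, $R=\sigma_z^2t$ shows that $T^*=0$. This agrees with the local condition $K\sigma_z<1$ of [8].

#### 4.1.2 The case $\varepsilon=0$

Without memory there is an optimal dominating ODE, namely $k'=-H(k)$ with
$$
H(k):=f_x+(f_y+b_x)k+b_yk^2+\frac k2(\sigma_x+\sigma_yk)^2+\frac k2\cdot\frac{\big(f_z+b_zk+\sigma_zk(\sigma_x+\sigma_yk)\big)^2}{1-\sigma_z^2k^2}.
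$$

**Theorem 4.5.** *If $\varepsilon=0$ and $K\sigma_z<1$, then, with $1/0=\infty$,*
$$
T^*=\int_K^{1/\sigma_z}\frac{dk}{H(k)} .
$$

**Proof.** Denote the integral by $T_H$. For $K\le k<1/\sigma_z$ let
$$
\Lambda_k(R,P):=\max_{\zeta\ge0}\big\{2\sqrt P\,\bar f-\zeta^2+k^2(2\sqrt R\,\bar b+\bar\sigma^2)\big\}.
$$
Maximizing this quadratic in $\zeta$ gives $\Lambda_k=c_0R+c_1\sqrt{RP}+c_2P$, where the $c_i\ge0$ are continuous in $k$. It also gives $\Lambda_k(R,k^2R)=2kH(k)R$.

Let $T<T_H$, and solve $k'=-H(k)$, $k(T)=K$, on $[0,T]$. For a closed profile ending at $T$, put $V=P-k^2R$. Then $V(T)\le0$, and where $V>0$,
$$
-V'\le\Lambda_k(R,P)-\Lambda_k(R,k^2R)\le(c_1/k+c_2)V .
$$
Hence $P\le k(0)^2R$, with $k(0)\sigma_z<1$. As in Theorem 4.4(i), every FBSDE of the class is wellposed. Theorem 4.4(ii) then forces $T\le T^*$.

Conversely, let $T_H<\infty$ and solve $k'=-H(k)$, $k(T_H)=K$. Then $k(t)\uparrow1/\sigma_z$ as $t\downarrow0$. On $[t_0,T_H]$ with $t_0>0$, take $P=k^2R$ and let $\zeta$ be the maximizer in $\Lambda_k(R,P)$. Let $R$ solve the resulting linear equation $R'=2\sqrt R\,\bar b+\bar\sigma^2$ with $R(t_0)=1$, and take $M(t_0)=0$. Equality holds throughout (2), so this is a closed profile with $P(t_0)=k(t_0)^2$. Letting $t_0\downarrow0$ shows that the conclusion of Lemma 4.2 fails for $T_H$. Thus $T^*\le T_H$. ∎

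#### 4.1.3 The case $b=b_t(x,y)$ and $\sigma=\sigma_t(x,y)$

Let $\varepsilon\ge0$, $b_z=\sigma_z=0$ and $b_y+\sigma_y>0$. Consider the system
$$
M'=R,\qquad R'=2\sqrt R\,\bar b+\bar\sigma^2,\qquad P'=-2f_x\sqrt{P(R+\varepsilon M)}-(2f_y+f_z^2)P,\tag{3}
$$
started from $(R,M,P)=(0,0,1)$.

The right-hand side is continuous with linear growth, and $R'\ge2b_y\sqrt{RP}+\sigma_y^2P$. A subsequential limit of solutions with $R(0)=1/j$ is therefore a solution $(R_1,M_1,P_1)$ with $R_1>0$ for $t>0$. Let $T_1$ be the first time at which $P_1=K^2(R_1+\varepsilon M_1)$. This time is finite: otherwise the same lower bound would give $R_1\to\infty$, while $K^2R_1<P_1\le1$.

**Theorem 4.6.** *If $b_z=\sigma_z=0$ and $b_y+\sigma_y>0$, then $T^*=T_1$.*

**Proof.** The last right-hand side in (3) is the minimum over $\zeta$ of $\zeta^2-2\sqrt P\bar f$. So $(R_1,M_1,P_1,f_z\sqrt{P_1})$ is resonant on $[0,T_1]$, and $T^*\le T_1$.

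Suppose that there is a resonant profile on $[t_0,T_1]$ with $t_0>0$. On this interval $R_1,M_1,P_1$ are positive. Normalize the profile so that the overall maximum of $R/R_1$, $M/M_1$ and $P/P_1$ equals 1. Then $R'\le R_1'$ and $M'\le M_1'$. Since $R(t_0)=M(t_0)=0$, there is $\theta\in(0,1)$ with $R\le\theta R_1$ and $M\le\theta M_1$.

The function $V=P-\theta P_1$ satisfies $V(T_1)\le0$, and $-V'\le CV$ where $V>0$. Hence $P\le\theta P_1$, which contradicts the normalization. ∎

**Example 4.7.** Suppose that only one of the nine constants $\xi_x,\xi_y,\xi_z$ is nonzero.

- If it is $b_y$, then $T^*$ solves $K^2b_y^2(T^2+\varepsilon T^3/3)=1$.
- If it is $\sigma_y$, then $T^*$ solves $K^2\sigma_y^2(T+\varepsilon T^2/2)=1$.

In both cases the construction in Theorem 4.4(ii) gives $Y\equiv1$, so $n=1$ is allowed. This yields the two values for $d\geq2$ in the table.

### 4.2 Scalar forward component

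#### 4.2.1 Test equation and dominating fields

We now work under Assumption 2. A scalar martingale cannot rotate, and second moments no longer give the right answer. For the norms below, the extremal equation has deterministic coefficients. It is the *test equation*
$$
X_t=1+\lambda\int_0^tY_s\,dW^1_s,\qquad Y_t=\mathbb E_t[N(X)].\tag{4}
$$
It satisfies Assumption 2, with the other components of $Y$ set to zero if $n>1$.

**Definition 4.8.** A *dominating field* on $[t_0,T]$ is a continuous map $\Phi:[t_0,T]\times C([0,T],\mathbb R)\to[0,\infty)$ with the following properties, for some $C>0$.

(i) $\Phi_t(0)=0$ and $|\Phi_t(x)-\Phi_t(x')|\le C\|x-x'\|_{\infty,t}$.

(ii) Let $X$ be continuous and adapted, with $dX=\nu\,dW$ on a subinterval of $[t_0,T]$. On that subinterval, while $\Phi=\Phi_t(X)$ is positive,
$$
d\Phi=p\,dX+\frac{\Gamma}{2\Phi}\big(|\nu|^2-\lambda^2\Phi^2\big)dt,\qquad |p|\le C,\quad 0\le\Gamma\le C.\tag{5}
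$$

**Lemma 4.9.** *Let $\Phi$ be a dominating field on $[t_0,T]$. Let $X$ be continuous and adapted, with $\mathbb E\|X\|_{\infty,T}^2<\infty$ and $dX=\nu\,dW$ on $[t_0,T]$. Let $Y$ be a square integrable martingale on $[t_0,T]$.*

*(i) If $|\nu|\le\lambda|Y|$ and $|Y_T|\le\Phi_T(X)$, then $|Y_t|\le\Phi_t(X)$ on $[t_0,T]$.*

*(ii) If $Y$ is scalar, $|\nu|=\lambda Y$ and $Y_T\ge\Phi_T(X)$, then $Y_t\ge\Phi_t(X)$ on $[t_0,T]$.*

The proof is in Section 6. We use two consequences.

**(A)** Suppose that $\Phi$ is a dominating field on $[0,T]$ with $\Phi_T\ge N$. By part (i), $|\Delta Y_t|\le\Phi_t(\Delta X)$ for every FBSDE satisfying Assumption 2. By Proposition 3.2, all these equations are wellposed.

**(B)** Suppose that $(X,Y)$ solves (4), that $\Phi_T\le N$, and that $\Phi_t(x)\ge k|x_t|$ for some $t\in[t_0,T]$ and all $x$. By part (ii), $Y_0=\mathbb EY_t\ge k\,\mathbb E|X_t|\ge k$.

#### 4.2.2 The case of a quadratic norm

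**Theorem 4.10.** *Let $N(x)^2=\int x_s^2\,\mu(ds)$, where $\mu$ is a finite measure on $[0,T]$. The following are equivalent.*

*(a) Every FBSDE satisfying Assumption 2 is wellposed.*

*(b) The test equation (4) has a solution.*

*(c) The Liouville equation*
$$
v(t)=\lambda^2\int_{(t,T]}(s-t)\,e^{v(s)}\mu(ds)\tag{6}
$$
*has a continuous solution on $[0,T]$.*

*In that case, any two solutions on $[t,T]$ of such an FBSDE satisfy*
$$
|\Delta Y_t|^2\le\int_{[0,T]}e^{v(s\vee t)}|\Delta X_{s\wedge t}|^2\mu(ds).\tag{7}
$$
*Equality holds for the pair formed by the solution of (4) and the zero solution.*

**Proof.** We have $\int_{(t,t']}(s-t)\mu(ds)\le(t'-t)\mu([0,T])$, so Picard iteration solves (6) locally, backward from $T$. The maximal solution is nonnegative and nonincreasing. Either it is defined on $[0,T]$, or it is defined on some $(t_*,T]$ with $t_*\ge0$ and tends to infinity at $t_*$.

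Put $a(t)=\int_{(t,T]}e^vd\mu$. By Fubini's theorem, $v(t)=\lambda^2\int_t^Ta(s)ds$. Explosion therefore implies $a(t)\uparrow\infty$ as $t\downarrow t_*$.

On any interval $[t_0,T]$ where $v$ is defined, set
$$
\Phi_t(x)^2:=\int_{[0,T]}e^{v(s\vee t)}x_{s\wedge t}^2\,\mu(ds)=a(t)x_t^2+e^{v(t)}\int_{[0,t]}x_s^2\,\mu(ds).
$$
The first expression shows that $\Phi$ is continuous and that each $\Phi_t$ is a seminorm satisfying Definition 4.8(i). It also shows that $\Phi_T=N$.

Apply integration by parts to the second expression. Since $da=-e^vd\mu$, the terms in $d\mu$ cancel, and
$$
d(\Phi^2)=a\,d(X^2)-\lambda^2a\,(\Phi^2-aX^2)\,dt .
$$
Itô's formula for the square root gives (5) with
$$
p=aX/\Phi,\qquad\Gamma=a-p^2 .
$$
Since $aX^2\le\Phi^2$, we have $|p|\le\sqrt a$ and $0\le\Gamma\le a$. So $\Phi$ is a dominating field.

By (A), condition (c) implies (a) and (7). Clearly (a) implies (b). If (b) holds, then (B) gives $\sqrt{a(t)}\le Y_0$ wherever $v$ is defined, which rules out explosion. Finally, the two parts of Lemma 4.9 give $Y_t=\Phi_t(X)$ for the solution of (4). ∎

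If $\mu$ has finite support, then $v$ is piecewise affine and never explodes. Dependence on finitely many dates thus preserves wellposedness for every $\lambda$ and $T$. The integral term in the norm of [8] does not.

**Corollary 4.11.** *Let $N=K\|\cdot\|_{\varepsilon,T}$ with $K,\varepsilon>0$, and put $\kappa=\lambda^2K^2$. Every FBSDE satisfying Assumption 2 is wellposed if and only if*
$$
T<T_N:=\int_\kappa^\infty\frac{2\,dA}{A^2-\kappa^2+2\kappa\varepsilon}.
$$
*In particular $T_N=\pi/2$ for $\kappa=\varepsilon=1$, and $T_N\sim\kappa^{-1}\log(1/\varepsilon)$ as $\varepsilon\downarrow0$.*

**Proof.** Here $\mu=K^2(\delta_T+\varepsilon\,dt)$. For $\tau>0$ let $A(\tau)=\lambda^2a(T-\tau)$, and set $A(0)=A(0+)=\kappa$. Then $A'=\kappa\varepsilon e^{v(T-\tau)}$, so $A''=AA'$. Hence $A'=\kappa\varepsilon+(A^2-\kappa^2)/2$, and $T_N$ is the explosion time of this ODE. ∎

#### 4.2.3 The case of the uniform norm

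Let $\Psi$ be a seminorm on $\mathbb R^2$ that is nondecreasing in each variable on $\mathbb R_+^2$, with $\Psi(0,1)>0$. Set
$$
N(x)=\Psi\big(|x_T|,\|x\|_{\infty,T}\big),\qquad\psi_0(r)=\Psi(|r|,1),\qquad I[\psi]=\int_0^1\!\!\int_0^1\frac{r\vee r'}{\psi(r)\psi(r')}\,dr\,dr' .
$$

**Theorem 4.12.** *For this $N$, statements (a) and (b) of Theorem 4.10 are each equivalent to*
$$
T<T_N:=I[\psi_0]/\lambda^2 .
$$
*For $N=K\|\cdot\|_{\infty,T}$, this condition is $\lambda^2K^2T<2/3$.*

Call a function on $[-1,1]$ *admissible* if it is smooth, positive, even, convex, and proportional to $|r|$ near $\pm1$. The following lemma is proved in Section 6.

**Lemma 4.13.** *Let $\chi$ be admissible and $\tau_*=I[\chi]/\lambda^2$. The problem*
$$
\psi_\tau=\tfrac12\lambda^2\psi^2\psi_{rr},\qquad\psi_r(\tau,\pm1)=\pm\psi(\tau,\pm1),\qquad\psi(0,\cdot)=\chi\tag{8}
$$
*has a smooth positive solution on $[0,\tau_*)\times[-1,1]$. It is even and convex in $r$, and nondecreasing in $\tau$. With $k(\tau):=\psi(\tau,1)$,*
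$$
\psi(\tau,r)\ge k(\tau)|r|,\qquad|\psi_r(\tau,r)|\le k(\tau),\qquad k(\tau)^2\ge\frac{2}{3\lambda^2(\tau_*-\tau)} .
$$

**Proof of Theorem 4.12.** *Step 1: dominating fields.* Let $\psi$ be given by Lemma 4.13, and let $T-t_0<\tau_*$. Put
$$
\Phi_t(x)=m\,\psi(T-t,x_t/m),\qquad m=\|x\|_{\infty,t},
$$
with the value zero if $m=0$. As a function of $(x_t,m)$ on the convex cone $\{|x_t|\le m\}$, this has bounded derivatives $\psi_r$ and $\psi-r\psi_r$. So Definition 4.8(i) holds.

The derivative in $m$ vanishes when $|x_t|=m$, and $dm$ is carried by that set. Itô's formula and (8) therefore give (5), with $p=\psi_r$ and $\Gamma=\psi\psi_{rr}$. Thus $\Phi$ is a dominating field on $[t_0,T]$.

*Step 2: approximation.* The function $\psi_0$ is positive, even and convex, and $\psi_0(r)\ge\Psi(|r|,|r|)=\psi_0(1)|r|$. For $\delta>0$, the function $\max\{\psi_0(r),(1+\delta)\psi_0(1)|r|\}$ lies between $\psi_0$ and $(1+\delta)\psi_0$, and is proportional to $|r|$ near $\pm1$. Extend it linearly and mollify it with a narrow even kernel. This gives an admissible $\chi^+$ with
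$$
\psi_0\le\chi^+\le(1+2\delta)\psi_0 .
$$
The function $\chi^-=\chi^+/(1+2\delta)$ is admissible too, and $\chi^-\le\psi_0$. The corresponding times satisfy $\tau_*^+\le T_N\le\tau_*^-$, and both tend to $T_N$ as $\delta\to0$. The corresponding fields satisfy $\Phi^-_T\le N\le\Phi^+_T$.

*Step 3: conclusion.* If $T<T_N$, choose $\delta$ so that $T<\tau^+_*$. Then (A) gives (a), and hence (b).

Suppose now that $T\ge T_N$ and that (4) has a solution. Apply (B) to $\Phi^-$ at time $T-\tau$, for $\tau<T_N$. This gives
$$
Y_0^2\ge\frac2{3\lambda^2(\tau_*^--\tau)} .
$$
Letting $\delta\to0$ and $\tau\uparrow T_N$ yields a contradiction. ∎

## 5 Loss of uniqueness for a scalar forward component

Section 4.2 shows that existence fails from $T_N$ on. With random coefficients, uniqueness fails beyond the same time.

**Proposition 5.1.** *Let $N$ be as in Corollary 4.11 or Theorem 4.12, and let $T>T_N$. Then some FBSDE satisfying Assumption 2 has two solutions from $X_0=0$.*

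**Proof.** Replacing $(Y,N)$ by $(\lambda Y,\lambda N)$, we may assume $\lambda=1$. Write $N_t$ for the same norm with horizon $t$.

In the quadratic case let $\tau_*=T_N$ and $k=\sqrt A$. In the uniform case use the field built from $\chi^-$, chosen so that $\tau_*:=\tau_*^-<T$, and take $k$ from Lemma 4.13. In both cases $k$ is continuous and nondecreasing, and tends to infinity at $\tau_*$.

For $\tau<\tau_*$, let $\phi_t(\tau,x)$ be the value at time $t$ of the dominating field with terminal time $t+\tau$. It is continuous in $\tau$, and
$$
\phi_t(0,x)\le N_t(x),\qquad\phi_t(\tau,x)\ge k(\tau)|x_t|,\qquad|p|\le k(\tau).
$$

Let $h=T-\tau_*$ and $0<\rho<\min(\tau_*,h/2)$. For $t\in[0,h)$ put $\hat k(t)=k(\tau_*-\rho+\rho t/h)$. We construct $(X,Y)$ in three stages.

1. Take $Y=1$ and $X=W^1$ until $\theta=\inf\{t:\hat k(t)|W^1_t|\ge1\}$. Since $W_h^1\ne0$, we have $\theta<h$ a.s.
2. Let $S=\inf\{\tau:\phi_\theta(\tau,X)\ge1\}$. Then $S\le\tau_*-\rho+\rho\theta/h$, so $\theta+S<T$. If $S>0$, then $\phi_\theta(S,X)=1$. In that case solve $dX_t=Y_tdW^1_t$ with $Y_t=\phi_t(\theta+S-t,X)$ on $[\theta,\theta+S]$. Conditionally on $\mathcal F_\theta$ this is a Lipschitz SDE, and (5) gives $dY=pY\,dW^1$.
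3. Keep $X$ and $Y$ constant after $\theta+S$.

Then $Y$ is a positive local martingale, and $Y_T\le N_{\theta+S}(X)\le N(X)$. For every stopping time $\vartheta\le T$,
$$
\mathbb EY_\vartheta^2\le\mathbb E\exp\Big(\int_0^Sk^2\Big)\le C\,\mathbb E\exp\Big(\frac12\int_0^\theta\hat k^2\Big).
$$
By Itô's formula, $\exp(\frac12\int_0^t\hat k^2)\big(2-\hat k(t)^2(W_t^1)^2\big)$ is a positive local supermartingale up to $\theta$. The last expectation is therefore at most 2, and $Y$ is a square integrable martingale.

Take $\sigma_t(y)=y1_{\{t\le\theta+S\}}$, acting on $W^1$, and $g(x)=Y_TN(x)/N(X)$. These coefficients satisfy Assumption 2. Both $(X,Y)$ and the zero process solve the resulting equation. ∎

## 6 Technical proofs

**Proof of Proposition 3.2.** In case (ii), set $\sigma_z=0$. Suppose that there is a unique solution from every initial path $\eta$ at time $t_1$, and write $U(\eta)=Y_{t_1}$. This holds for $t_1=T$.

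Fix $t_0\ge0$ with $0<t_1-t_0\le\delta\le1$, and an initial path at $t_0$. Equip progressive pairs $(y,z)$ on $[t_0,t_1]$ with the Hilbert norm
$$
\Big(\mathbb E\int_{t_0}^{t_1}(\delta^{-1/2}|y_t|^2+|z_t|^2)dt\Big)^{1/2}.
$$
Given $(y,z)$, solve the forward SDE with $(y,z)$ in place of $(Y,Z)$. Then define $(Y,Z)$ by
$$
Y_t=U(X)+\int_t^{t_1}f_s(X,y_s,z_s)ds-\int_t^{t_1}Z_sdW_s .
$$
Take two inputs at distance $D$. Below, $o(1)$ refers to $\delta\to0$ and depends only on $a$, $c$ and the Lipschitz constants. Doob's inequality and the Itô isometry give
$$
\big\|\|\Delta X\|_{\infty,t_1}\big\|_{L^2}\le(2\sigma_z+o(1))D,\qquad\|\Delta X_{t_1}\|_{L^2}\le(\sigma_z+o(1))D,
$$
and $\|\int_{t_0}^{t_1}|\Delta f|dt\|_{L^2}\le o(1)D$.

Since $\Delta X=0$ on $[0,t_0]$, the hypothesis yields $\|\Delta U\|_{L^2}\le(\sqrt a\,\sigma_z+o(1))D$. Consequently
$$
\mathbb E\int_{t_0}^{t_1}|\Delta Z|^2dt\le(a\sigma_z^2+o(1))D^2,\qquad\delta^{-1/2}\,\mathbb E\int_{t_0}^{t_1}|\Delta Y|^2dt\le o(1)D^2 .
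$$
The map is thus a contraction for some $\delta>0$ independent of $t_1$. Its fixed point, continued by the solution from time $t_1$, solves (1) on $[t_0,T]$. Conversely, any solution satisfies $Y_{t_1}=U(X)$, so it restricts to the fixed point. Finitely many steps cover $[0,T]$. ∎

**Proof of Lemma 4.2.** Choose $h\in(0,1]$ with $T+h<T^*$. Call a profile $(R_0,M_0,P_0,\zeta_0)$ on $[0,h]$ a *starter* if
$$
R_0(0)=M_0(0)=0,\qquad P_0(h)>0,\qquad R_0(h)>\sigma_z^2P_0(h).
$$

Suppose first that a starter exists. Set $a=P_0(h)/R_0(h)$ and $c=P_0(h)/M_0(h)$, so that $a\sigma_z^2<1$. Assume that a closed profile of length at most $T$ has $P(t_0)>aR(t_0)+cM(t_0)$. Shift and scale it so that $t_0=h$ and $P(h)=P_0(h)$. Then $R(h)<R_0(h)$ and $M(h)<M_0(h)$.

Add the constant $R_0(h)-R(h)$ to $R$, and restart $M$ from $M_0(h)$. This increases $R$ and $M$ without changing $R'$, so we still have a closed profile. Appended to the starter, it forms a resonant profile of length at most $T+h<T^*$, which is impossible.

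It remains to treat four cases. In the first two we construct a starter, with $\zeta_0=1$, $M_0=\int_0^\cdot R_0$ and $\delta>0$ small.

*Case 1: $\sigma_z=0$ and $b_y+b_z+\sigma_y>0$.* Take $P_0=1+t$ and $R_0=\delta t^2$. The inequality for $R_0$ follows from $2\delta t\le2\sqrt\delta(b_y+b_z)t+\sigma_y^2$.

*Case 2: $\sigma_z>0$ and another of the nine constants is positive.* If that constant belongs to $b$ or $\sigma$, take $P_0=t$ and $R_0=\sigma_z^2t+\delta t^2$. Then $2\sqrt{R_0}\,\bar b+\bar\sigma^2\ge\sigma_z^2+c_0t$. If it belongs to $f$, take $P_0=t-\delta t^2$ and $R_0=\sigma_z^2t$. Then $2\sqrt{P_0}\,\bar f\ge c_0t$. In both situations $c_0>0$ is independent of $\delta\le1/2$, and (2) holds once $2\delta\le c_0$.

*Case 3: only $\sigma_z$ is positive.* Put $a=K^2(1+\varepsilon T)$. If $a\sigma_z^2\ge1$, then $\zeta=1_{[0,h]}$, $P=t\wedge h$, $R=\sigma_z^2P$ would be resonant on $[0,T+h]$. So $a\sigma_z^2<1$. A closed profile of length at most $T$ satisfies
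$$
P(t_0)+\int\zeta^2\le P(t_1)\le a\Big(R(t_0)+\sigma_z^2\int\zeta^2\Big)+K^2\varepsilon M(t_0),
$$
which gives the claim.

*Case 4: $b_y=b_z=\sigma_y=\sigma_z=0$.* Then $(R+M)'\le C(R+M)$ and $-P'\le C(R+M+P)$. The claim follows from Gronwall's inequality. ∎

**Proof of Lemma 4.3.** Let $J$ be a connected component of $\{Q>0\}$, with left endpoint $\alpha$. The function $\theta=\nu/\sqrt Q$ is locally square integrable on $J$. We first construct on $J$ an adapted process $U$ with $|U|=1$, and a progressive sign $\iota$, such that
$$
dU=i\iota\theta U\,dW^1-\tfrac12\theta^2U\,dt.\tag{9}
$$
If $\theta^2$ is integrable near $\alpha$, take $U_t=\exp(i\int_\alpha^t\theta\,dW^1)$ and $\iota=1$.

Otherwise choose $t_0>t_1>\cdots$ in $J$, decreasing to $\alpha$, with $\int_{t_{j+1}}^{t_j}\theta^2=1$. Put $B^j_t=\int_{t_{j+1}}^t\theta\,dW^1$. Define $U^m$ by $U^m_{t_m}=1$ and the following rule on $[t_{j+1},t_j]$, for $j<m$. It equals $U^m_{t_{j+1}}e^{-iB^j_t}$ until this first coincides with $e^{iB^j_t}$, and it equals $e^{iB^j_t}$ afterwards. After $t_0$, continue with $\iota=1$. Each $U^m$ solves (9) from time $t_m$.

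On the event $\{|B^j_{t_j}|\ge\pi\}$, the process $e^{2iB^j}$ covers the whole circle. The coincidence then occurs whatever the value of $U^m_{t_{j+1}}$. On this event, all $U^m$ with $m>j$ therefore agree after $t_j$, and so do their signs. These events are independent and have the same positive probability, so infinitely many of them occur a.s. Thus $U^m$ is eventually independent of $m$ on each compact subset of $J$. The limit is adapted and solves (9).

On $J$, the process $\Xi=\sqrt Q\,U$ has coefficients
$$
\gamma=\frac{Q'-\nu^2}{2\sqrt Q}\,U,\qquad\beta=i\iota\nu U .
$$
Set $\Xi=\gamma=\beta=0$ on $\{Q=0\}$. There $Q'=0$ a.e., and hence $\nu=0$ a.e. So $|\beta|=\nu$ and $|\gamma|\le\varphi$ a.e. on $[0,T]$.

The function $Q$ vanishes at the endpoints of $J$ that are not in $J$. Hence $1_J\Xi$ is a continuous Itô process on $[0,T]$, with coefficients $1_J\gamma$ and $1_J\beta$. Since $\nu,\varphi\in L^2$, we may sum over the components in $L^2$, which proves the lemma. ∎

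**Proof of Lemma 4.9.** (i) Taking $\nu=0$ in (5) shows that $\Phi$ is nonincreasing along a stopped path. Hence, for $t\le t'$,
$$
\Phi_{t'}(X)\le\Phi_t(X)+C\sup_{t\le s\le t'}|X_s-X_t| .
$$
Suppose that $|Y_{t'}|\le\Phi_{t'}(X)$, as is the case for $t'=T$. Let $\delta=(4C\lambda)^{-2}$ and $\max(t_0,t'-\delta)\le t\le t'$. By Doob's inequality,
$$
\mathbb E_t|Y_{t'}|^2\le2\Phi_t^2+8C^2\lambda^2\delta\,\mathbb E_t|Y_{t'}|^2 .
$$
Therefore $|Y_t|\le2\Phi_t$ on this interval.

To remove the factor 2, put $D=|Y|-\Phi$. For $\rho>0$ let $\tau=\inf\{s\ge t:D_s\le\rho\}$, so that $\tau\le t'$. On $[t,\tau)$ we have $\Phi\ge|Y|/2\ge\rho/2$, and the drift of $\Phi$ is at most
$$
\frac{\Gamma\lambda^2}{2\Phi}(|Y|+\Phi)D\le2C\lambda^2D .
$$
The process $|Y|$ is a submartingale and $\int p\,dX$ is a martingale. So $e^{2C\lambda^2s}D_s$ is a submartingale on $[t,\tau]$, and $D_t\le e^{2C\lambda^2T}\rho$. Let $\rho\to0$, and then iterate backward in steps of length $\delta$.

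(ii) Put $D=\Phi-Y$, and note that $Y\ge0$. Where $D>\rho$ we have $\Phi>\rho$, and the drift of $D$ is
$$
-\frac{\Gamma\lambda^2}{2\Phi}(\Phi+Y)D\ge-C\lambda^2D .
$$
The same stopping argument, now on $[t,T]$, gives $D_t\le0$. ∎

**Proof of Lemma 4.13.** We use the following classical result [11, Theorem V.7.4]. Let $\alpha:\mathbb R\to(0,\infty)$ be smooth with compactly supported derivative. Then $\psi_\tau=\alpha(\psi)\psi_{rr}$, with the initial and boundary conditions of (8), has a unique classical solution for all times. Near $\pm1$, $\chi$ coincides with stationary solutions, so the compatibility conditions of all orders hold. By Schauder theory [11, Theorem IV.5.3], the solution is smooth up to the boundary. It is even by uniqueness.

The function $q=\psi_\tau$ satisfies
$$
q_\tau=\alpha(\psi)q_{rr}+\alpha'(\psi)\psi_{rr}\,q,\qquad q_r(\tau,\pm1)=\pm q(\tau,\pm1),\qquad q(0,\cdot)\ge0 .
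$$
The function $\tilde q=e^{-r^2}q$ has outward derivative $-\tilde q$ at $\pm1$, so the maximum principle gives $q\ge0$. Thus $\psi$ is nondecreasing in $\tau$ and convex in $r$, and $\min\chi\le\psi\le k(\tau)$. Convexity and the boundary condition give $\psi\ge k|r|$ and $|\psi_r|\le k$.

Choose $\alpha(u)=\lambda^2u^2/2$ on $[\min\chi,L]$ and let $L\to\infty$. We obtain a solution of (8) on an interval $[0,\bar\tau)$, where either $\bar\tau=\infty$ or $k(\tau)\to\infty$ as $\tau\uparrow\bar\tau$.

To find $\bar\tau$, note that $\partial_\tau(1/\psi)=-\lambda^2\psi_{rr}/2$. Since $\psi_r(0)=0$ and $\psi_r(1)=\psi(1)$, integration by parts gives
$$
\int_0^1(r\vee r')\psi_{rr}(r)\,dr=\psi_r(1)-\psi(1)+\psi(r')=\psi(r').
$$
Therefore
$$
\frac d{d\tau}I[\psi(\tau,\cdot)]=-\lambda^2\int_0^1\frac1{\psi(r')}\int_0^1(r\vee r')\psi_{rr}(r)\,dr\,dr'=-\lambda^2.\tag{10}
$$
As $I>0$, we have $\bar\tau<\infty$, and so $k\to\infty$ at $\bar\tau$. The bound $\psi\ge\max(\min\chi,k|r|)$ and dominated convergence give $I[\psi(\tau,\cdot)]\to0$. By (10), $\bar\tau=I[\chi]/\lambda^2=\tau_*$.

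Finally, $\psi\le k$ gives $\lambda^2(\tau_*-\tau)=I[\psi(\tau,\cdot)]\ge2/(3k(\tau)^2)$. ∎

**Remark.** In the variable $w=\int_0^rdr'/\psi$, the function $r(\tau,w)$ solves the heat equation, as in [3]. The boundary condition in (8) becomes the free boundary condition of a supercooled Stefan problem. Identity (10) is then the classical first moment identity for that problem, and the life span is its extinction time.

## References

[1] F. Antonelli, Backward-forward stochastic differential equations, *Ann. Appl. Probab.* 3 (1993), 777–793.

[2] C. Bender and J. Zhang, Time discretization and Markovian iteration for coupled FBSDEs, *Ann. Appl. Probab.* 18 (2008), 143–177.

[3] G. Bluman and S. Kumei, On the remarkable nonlinear diffusion equation $\partial_x[a(u+b)^{-2}\partial_xu]-\partial_tu=0$, *J. Math. Phys.* 21 (1980), 1019–1023.

[4] F. Delarue, On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case, *Stochastic Process. Appl.* 99 (2002), 209–286.

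[5] M. Émery and W. Schachermayer, A remark on Tsirelson's stochastic differential equation, *Séminaire de Probabilités XXXIII*, Lecture Notes in Math. 1709, Springer, 1999, 291–303.

[6] E. R. Fernholz, I. Karatzas and J. Ruf, Volatility and arbitrage, *Ann. Appl. Probab.* 28 (2018), 378–417.

[7] A. Fromm and P. Imkeller, Existence, uniqueness and regularity of decoupling fields to multidimensional fully coupled FBSDEs, arXiv:1310.0499.

[8] K. Hu, Z. Ren and N. Touzi, On path-dependent multidimensional forward-backward SDEs, arXiv:2201.05016.

[9] Y. Hu and S. Peng, Solution of forward-backward stochastic differential equations, *Probab. Theory Related Fields* 103 (1995), 273–283.

[10] S. Ji and S. Yang, Solutions for functional fully coupled forward-backward stochastic differential equations, arXiv:1309.7203.

[11] O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*, Amer. Math. Soc., 1968.

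[12] M. Larsson and J. Ruf, Relative arbitrage: sharp time horizons and motion by curvature, arXiv:2003.13601.

[13] J. Ma, P. Protter and J. Yong, Solving forward-backward stochastic differential equations explicitly: a four step scheme, *Probab. Theory Related Fields* 98 (1994), 339–359.

[14] J. Ma, Z. Wu, D. Zhang and J. Zhang, On well-posedness of forward-backward SDEs: a unified approach, *Ann. Appl. Probab.* 25 (2015), 2168–2214.

[15] E. Pardoux and S. Tang, Forward-backward stochastic differential equations and quasilinear parabolic PDEs, *Probab. Theory Related Fields* 114 (1999), 123–150.

[16] J. Zhang, The wellposedness of FBSDEs, *Discrete Contin. Dyn. Syst. Ser. B* 6 (2006), 927–940.

[17] J. Zhang, The wellposedness of FBSDEs (II), arXiv:1708.05785.
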